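\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\algname}{\texttt{TOFU-POV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\hU}{\hat{\mathbf{U}}}
\newcommand{\hP}{\hat{\mathbf{P}}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Ep}{\mathfrak{T}}
\newcommand{\Erep}{\mathcal{E}_{\rm rep}}
\newcommand{\Enoise}{\mathcal{E}_{\rm noise}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}

\title{A Short Regret Analysis for Linear Bandits\\ with Partially Observed Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a linear bandit with partially observed actions, the learner chooses among vectors whose coordinates are each revealed with probability $p$. Dasarathy, Gattani, and Jain proved that if these vectors lie in an unknown incoherent subspace, their algorithm \algname{} has $\sqrt T$ regret governed by the dimension of that subspace. We give a simpler proof of this theorem, with the same algorithm, hypotheses, and rate. It rests on two observations. The covariance estimator can be concentrated before it is debiased, so one inequality for rank-one sums controls both the subspace and the masks. Also, the algorithm's imputation and dimension reduction compose to a single oblique projection of norm at most $2/\sqrt p$. These observations remove the entrywise variance calculation, the principal-angle alignment of bases, and the perturbation analysis of the imputed coefficients. With a shorter burn-in and a smaller confidence radius, the same proof improves the factors $p^{-4}$ and $p^{-2}$ in the bound to $p^{-3}$ and $p^{-3/2}$.
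\end{abstract}

\section{Introduction}

A stochastic linear bandit asks a learner to choose repeatedly among vectors in $\R^d$, each of which pays a noisy linear reward. If the vectors are visible, the optimistic algorithm OFUL has regret $\widetilde O(d\sqrt T)$ over $T$ rounds~\cite{aps}. Dasarathy, Gattani, and Jain~\cite{dgj} consider the harder problem in which each coordinate of each of the $K$ offered vectors is visible only with probability $p$. They assume that the vectors lie in an unknown subspace of dimension $m$. Their algorithm, \algname{}, estimates this subspace on a doubling schedule, uses it to fill in the hidden coordinates, and runs OFUL in dimension $m$. With the norm and noise bounds treated as constants, their main result~\cite[Theorem~2]{dgj} is the high-probability regret bound
\begin{equation}\label{eq:intro}
\widetilde O\!\left(\frac{\kappa^2m}{p^4K}+m\sqrt T+\frac{\kappa m\sqrt T}{p^2\sqrt K}\right),
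\end{equation}
where $\kappa$ is a condition number of the action distribution.

The proof in~\cite{dgj}, which is the only one we know of, passes through fifteen lemmas, a corollary, and an auxiliary theorem. Much of this work comes from two choices. Concentration is applied to the debiased samples, whose matrix variance has to be computed entry by entry. The imputation error is then analyzed through coefficient vectors, so the estimated basis has to be rotated to match the true one. We show that both choices can be avoided. Appendix~\ref{app:comparison} compares the two proofs step by step.

The {\bf main contributions} are as follows.
\begin{itemize}
\item {\bf Concentration before debiasing.} We concentrate the raw Gram matrix of the masked actions. Its summands have rank one, so their variance is controlled by their mean, and incoherence makes that mean small. The same inequality handles the masks (Lemma~\ref{lem:rep}).
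\item {\bf Imputation as a projection.} The feature that the algorithm computes is a projection of the true action onto the estimated subspace. Its error follows from the norm of that projection, with no comparison of bases (Lemma~\ref{lem:proj}).
\item {\bf Regret guarantee.} These two lemmas and the usual optimism argument prove~\eqref{eq:intro} with the original logarithmic factors. After retuning, they also give a better dependence on $p$ (Theorem~\ref{thm:main}).
\end{itemize}
Beyond elementary linear algebra, we use only Weyl's inequality, the matrix Bernstein inequality, and the self-normalized bound of~\cite{aps}. All three are also used in~\cite{dgj}, and each is stated where we need it. No result of~\cite{dgj} is assumed.

\section{Related Work}

\textbf{Low-Rank Action Representations.}
Lale et al.~\cite{lale} study bandits whose fully observed actions have hidden low-rank structure. The masked model, the algorithm, and the bound~\eqref{eq:intro} are due to~\cite{dgj}. So is the plan of treating each epoch as a misspecified linear bandit, which we keep.

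\textbf{Subspace Estimation with Missing Data.}
Lounici~\cite{lounici} writes the unbiased covariance estimator as a linear correction of the masked sample covariance. He works without incoherence and treats the diagonal and off-diagonal parts separately. Concentration for rank-one sums goes back to Rudelson~\cite{rudelson}, and we derive the form we need from Tropp~\cite{tropp}. The conditioning of randomly sampled rows of an incoherent basis appears in~\cite[Lemma~3]{brn}. To pass from covariance error to subspace error we use a folklore truncation argument from low-rank approximation (compare~\cite{am}).

\textbf{Reconstruction from a Subset of Coordinates.}
Fitting a subspace to observed coordinates by least squares is called gappy POD in model reduction. It is standard there to view the fit as an oblique projection and to bound its error by the projection's norm; see~\cite[Appendix~D]{gnat} and~\cite[Section~4]{pdg}. We borrow this argument after checking that the features of \algname{} are exactly such a fit.

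\textbf{Misspecified Linear Bandits.}
Enlarging the OFUL radius to absorb a known misspecification is analyzed by Lattimore, Szepesv\'ari, and Weisz~\cite{lsw} and by Zanette et al.~\cite{zanette}. The bandit half of our proof is their argument, with the elliptical potential of~\cite{aps}. We include it in full and claim no novelty for it.

\section{Problem Setup}\label{sec:setup}

We work in the model of~\cite{dgj}. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|v\|_V^2=v^\top Vv$, and $\diag(N)$ is the diagonal part of a matrix $N$.

{\bf Action vectors.}
Let $\U\in\R^{d\times m}$ have orthonormal columns spanning an unknown subspace $\cU$. In round $t\in[T]$, actions $X_{t,1},\dots,X_{t,K}\in\cU$ are offered. They are i.i.d.\ over arms and rounds.

\begin{assumption}[Bounded actions]\label{ass:bounded}
Almost surely, $\|X_{t,i}\|\le B_X$.
\end{assumption}

\begin{assumption}[Covariance rank]\label{ass:rank}
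The matrix $\Sigma=\E[X_{t,i}X_{t,i}^\top]$ has rank $m$. Its smallest positive eigenvalue is $\lambda_m$, and $\|\Sigma\|\le\bar\lambda$.
\end{assumption}

Thus $\Sigma$ has range $\cU$. Its condition number is $\kappa:=B_X\sqrt{\bar\lambda}/(\lambda_m\sqrt m)$.

\begin{definition}[Incoherence]
The subspace is $\mu$-incoherent if the rows $\U_1,\dots,\U_d\in\R^m$ of $\U$ satisfy $\|\U_j\|^2\le\nu:=\mu^2m/d$.
\end{definition}

{\bf Observations and rewards.}
Each action comes with a mask $M_{t,i}$, a diagonal $d\times d$ matrix. The diagonal entries of all masks are i.i.d.\ $\mathrm{Bernoulli}(p)$ and independent of the actions. The learner sees which coordinates are revealed, together with $\dot X_{t,i}=M_{t,i}X_{t,i}$. It picks an arm $i_t$ and receives $r_t=\ip{X_{t,i_t}}{\theta^\star}+\eta_t$, where $\theta^\star\in\cU$ and $\|\theta^\star\|\le S$. The noise is adapted to a filtration $(\mathcal F_t)$ and satisfies $\E[e^{s\eta_t}\mid\mathcal F_{t-1}]\le e^{s^2R^2/2}$ for all real $s$. Here $\mathcal F_{t-1}$ includes all of the learner's observations and choices preceding $r_t$. The regret is
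\[
R_T=\sum_{t=1}^T\Big(\max_{i\in[K]}\ip{X_{t,i}}{\theta^\star}-\ip{X_{t,i_t}}{\theta^\star}\Big).
\]
Fix $\delta\in(0,1)$. The sampling condition of~\cite[Theorem~2]{dgj} is
\begin{equation}\label{eq:p}
p\ge C_\mu\,\nu\log(8mTK/\delta)
\end{equation}
for a large enough universal constant $C_\mu$. Any $C_\mu\ge12$ will do here. In particular, $\nu\le p$.

\section{The Algorithm: \algname{}}\label{sec:alg}

We describe the algorithm with one extra tuning parameter $q\in[p,\sqrt p\,]$. \emph{The algorithm of~\cite{dgj} is the case $q=p$}, and a reader interested only in that case may substitute it throughout.

Fix universal constants $C_{\rm sub}\ge12$ and $C_b\ge(32C_{\rm sub})^2$; the values used in~\cite{dgj} give equality in both. Put $L=\log(16dT/\delta)$ and $\lambda=4B_X^2$. The learner follows an arbitrary policy for the first
\[
t_b=\left\lceil C_b\,\frac{\kappa^2mL}{p^2q^2K}\right\rceil
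\]
rounds. We assume $t_b<T$, since otherwise $R_T\le2SB_Xt_b$ and there is nothing to prove. Let $\tau_e=2^e(t_b+1)$. Epoch $e$ is $\Ep_e=\{t\in[T]:\tau_e\le t<2\tau_e\}$, and $E$ is the index of the last nonempty epoch. Set
\[
\epsilon_e=C_{\rm sub}\frac{\kappa}{p}\sqrt{\frac{mL}{(\tau_e-1)K}},\qquad
b_e=SB_X\Big(2+\frac2q\Big)\epsilon_e,\qquad
H=2\log\frac{2(E+1)}{\delta}.
\]
Because $\tau_e-1\ge t_b$, we have
\begin{equation}\label{eq:small}
\epsilon_e\le q/32\le\sqrt p/32 .
\end{equation}

Epoch $e$ proceeds as follows.
\begin{enumerate}
\item {\bf Estimate the subspace.} Let $\Phi(N)=p^{-2}\big(N-(1-p)\diag(N)\big)$. This map divides diagonal entries by $p$ and all other entries by $p^2$. At the start of the epoch, form
\[
\dot\Sigma_e=\Phi\bigg(\frac1{(\tau_e-1)K}\sum_{s<\tau_e}\sum_{i=1}^K\dot X_{s,i}\dot X_{s,i}^\top\bigg).
\]
Let $\hU_e\in\R^{d\times m}$ hold orthonormal eigenvectors for its $m$ largest eigenvalues, and let $\hP_e=\hU_e\hU_e^\top$.

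\item {\bf Impute and reduce.} In round $t\in\Ep_e$, compute for each arm
\begin{equation}\label{eq:impute}
\hat X_{t,i}=\dot X_{t,i}+(I-M_{t,i})\hU_e\big(\hU_e^\top M_{t,i}\hU_e\big)^{-1}\hU_e^\top\dot X_{t,i},
\qquad z_{t,i}=\hU_e^\top\hat X_{t,i}.
\end{equation}
If the inverse does not exist, any fixed convention may be used.

\item {\bf Play optimistically.} Write $z_s=z_{s,i_s}$. With sums over $\tau_e\le s<t$, let
\begin{gather*}
V_{e,t}=\lambda I+\sum_s z_sz_s^\top,\qquad \hat\vartheta_{e,t}=V_{e,t}^{-1}\sum_s r_sz_s,\\
\beta_{e,t}=\sqrt\lambda\,S+R\sqrt{\log\det(V_{e,t}/\lambda)+H}+b_e\sqrt{t-\tau_e}.
\end{gather*}
Choose $i_t$ to maximize the score $\ip{z_{t,i}}{\hat\vartheta_{e,t}}+\beta_{e,t}\|z_{t,i}\|_{V_{e,t}^{-1}}$.
\end{enumerate}

In the three lemmas below, Assumptions~\ref{ass:bounded} and~\ref{ass:rank}, $\mu$-incoherence, and~\eqref{eq:p} are in force.

\subsection{Controlling the Subspace and the Masks}

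We need two facts about vectors in the true subspace: no mask shrinks them too much, and they lie close to every estimated subspace.

\begin{lemma}[Representation event]\label{lem:rep}
There is an event $\Erep$ of probability at least $1-\delta/2$ on which every $u\in\cU$ satisfies
\begin{itemize}
\item[(a)] $\|M_{t,i}u\|\ge\sqrt{p/2}\,\|u\|$ for all $t\in[T]$ and $i\in[K]$;
\item[(b)] $\|u-\hP_eu\|\le\epsilon_e\|u\|$ for all $e\le E$.
\end{itemize}
\end{lemma}

{\bf Proof sketch.} Both $\U^\top M_{t,i}\U$ and the argument of $\Phi$ are sums of independent rank-one matrices, so one tail bound covers both. The map $\Phi$ is applied afterwards and costs only its norm. See Appendix~\ref{app:rep} for the proof.

\subsection{Imputation as a Projection}

The learner uses $\hat X_{t,i}$ only through $z_{t,i}$, so we analyze $z_{t,i}$ directly. Let $\vartheta_e^\star=\hU_e^\top\theta^\star$.

\begin{lemma}[Feature error]\label{lem:proj}
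On $\Erep$, for all $e\le E$, $t\in\Ep_e$, and $i\in[K]$, the inverse in~\eqref{eq:impute} exists and
\begin{equation}\label{eq:feature}
\|X_{t,i}-\hU_ez_{t,i}\|\le(1+2/\sqrt p)\,\epsilon_eB_X.
\end{equation}
Consequently, $\|z_{t,i}\|\le2B_X$ and $|\ip{X_{t,i}}{\theta^\star}-\ip{z_{t,i}}{\vartheta_e^\star}|\le b_e$.
\end{lemma}

{\bf Proof sketch.} The linear map $X_{t,i}\mapsto\hU_ez_{t,i}$ fixes the estimated subspace, and following it by the mask gives an orthogonal projector. This bounds its norm by $2/\sqrt p$. Appendix~\ref{app:proj} has the details.

\subsection{Epoch-wise Prediction Error}

The radius $\beta_{e,t}$ has one term for each source of error: regularization, noise, and misspecification.

\begin{lemma}[Prediction error]\label{lem:pred}
There is an event $\Enoise$ of probability at least $1-\delta/2$ such that, on $\Erep\cap\Enoise$, for all $e\le E$, $t\in\Ep_e$, and $i\in[K]$,
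\[
|\ip{X_{t,i}}{\theta^\star}-\ip{z_{t,i}}{\hat\vartheta_{e,t}}|\le\beta_{e,t}\|z_{t,i}\|_{V_{e,t}^{-1}}+b_e .
\]
\end{lemma}

The proof, in Appendix~\ref{app:pred}, applies Cauchy--Schwarz once to each source of error.

\section{Regret Analysis}

\begin{theorem}[\algname{} regret]\label{thm:main}
Let Assumptions~\ref{ass:bounded} and~\ref{ass:rank} hold, let $\cU$ be $\mu$-incoherent, and let $p$ satisfy~\eqref{eq:p}. For any fixed $q\in[p,\sqrt p\,]$, the algorithm of Section~\ref{sec:alg} satisfies, with probability at least $1-\delta$,
\begin{equation}\label{eq:explicit}
R_T\le2SB_X\,t_b+8\big(\bar\beta\sqrt{2G}+A\big)\sqrt T,
\end{equation}
where
\[
G=m\log\Big(1+\frac Tm\Big),\qquad
A=4\sqrt2\,C_{\rm sub}SB_X\frac{\kappa}{pq}\sqrt{\frac{mL}{K}},\qquad
\bar\beta=2SB_X+R\sqrt{G+H}+A.
\]
In particular,
\begin{equation}\label{eq:rate}
R_T\le\widetilde O\!\left(SB_X\frac{\kappa^2m}{p^2q^2K}\right)
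+\widetilde O\!\left((R+SB_X)\,m\sqrt T\right)
+\widetilde O\!\left(SB_X\frac{\kappa m\sqrt T}{pq\sqrt K}\right).
\end{equation}
\end{theorem}

{\bf Interpretation.} For $q=p$, the bound~\eqref{eq:rate} is Theorem~2 of~\cite{dgj}. No logarithm is lost: \eqref{eq:explicit} agrees with the explicit bound in their Appendix~F, up to a factor $\sqrt2$ in one term. For $q=\sqrt p$, the first term scales as $p^{-3}$ and the last as $p^{-3/2}$.

{\bf Proof sketch.} Epoch $e$ has at most $\tau_e$ rounds and $b_e\le A/\sqrt{\tau_e}$, so the single number $\bar\beta$ bounds every radius that the algorithm uses. The regret of epoch $e$ is then at most a fixed multiple of $\sqrt{\tau_e}$, and these bounds form a geometric series. The calculation is in Appendix~\ref{app:regret}.

\section{Discussion}

Dasarathy, Gattani, and Jain ask whether their $p^{-4}$ burn-in can be shortened and whether their $\sqrt T/p^2$ term is inherent in the problem. The case $q=\sqrt p$ shows that both exponents can be lowered under their hypotheses. We do not claim that the new exponents are optimal, or that the original tuning attains them. Their lower bound and their rank-adaptive extension are separate results, which we have not revisited.

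\appendix

\section{Technical Comparison with the Original Proof}\label{app:comparison}

Numbered results in this appendix are those of~\cite{dgj}. Nothing here is needed for our proof.

{\bf Concentration.}
A debiased sample $\Phi(\dot X\dot X^\top)$ is in general neither of rank one nor positive semidefinite. The original proof therefore computes its expected square entrywise before applying matrix Bernstein (Lemmas~6 and~7). It treats the masks with a second inequality, matrix Chernoff (Lemma~9). For raw samples, the identity $(vv^\top)^2=\|v\|^2vv^\top$ replaces the computation and covers the masks too. To reach the same subspace accuracy we use incoherence. Their Lemma~1 does not need it, but their regret theorem assumes it.

{\bf Imputation.}
The original proof obtains a projector bound from the Davis--Kahan theorem and turns it into a bound on aligned bases through principal angles (Lemma~8 and Corollary~1). It then compares the spectra of restricted projectors (Lemma~10), perturbs the least-squares coefficients (Lemma~2), and projects the imputed vector (Lemma~3). We replace this chain by a truncation estimate and the norm of one projection. This is also where the factor $\sqrt p$ is gained. Bounding $(\hU^\top M\hU)^{-1}$ and $\hU^\top M$ separately costs $2/p$, whereas their product has norm at most $2/\sqrt p$.

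{\bf Reward learning.}
Here the changes are smaller. Cauchy--Schwarz replaces the singular value decomposition behind Lemma~4. A uniform bound on the radius avoids summing its parts separately, as is done in Lemma~16.

\section{Subspace and Masks: Proof of Lemma~\ref{lem:rep}}\label{app:rep}

The matrix Bernstein inequality~\cite[Theorem~1.4]{tropp}, applied with both signs, says the following. If $Z_j$ are finitely many independent, centered, symmetric $k\times k$ matrices with $\|Z_j\|\le a$ and $\|\sum_j\E Z_j^2\|\le\sigma^2$, then
\[
\Pr\Big(\big\|\textstyle\sum_jZ_j\big\|\ge s\Big)\le2k\exp\Big(-\dfrac{s^2/2}{\sigma^2+as/3}\Big)\qquad\text{for all }s>0.
\]
Let $W=\sum_jv_jv_j^\top$, where the $v_j\in\R^k$ are independent, $\|v_j\|^2\le a$, and $\|\E W\|\le w$. The matrix $Z_j=v_jv_j^\top-\E v_jv_j^\top$ has norm at most $a$, since both terms lie between $0$ and $aI$. Also $\E Z_j^2\preceq\E(v_jv_j^\top)^2\preceq a\,\E v_jv_j^\top$, so we may take $\sigma^2=aw$. For $s\le w$ the tail is then at most $2k\,e^{-s^2/(3aw)}$. That is,
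\begin{equation}\label{eq:rankone}
\Pr\big(\|W-\E W\|\ge\sqrt{3aw\ell}\,\big)\le2k\,e^{-\ell}\qquad\text{whenever }0<3a\ell\le w.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
{\bf (a)} Fix a mask $M$ and take $v_j=M_{jj}\U_j$, so that $W=\U^\top M\U$ and $\E W=pI$. Apply~\eqref{eq:rankone} with $a=\nu$, $w=p$, and $\ell=p/(12\nu)$. This gives $\U^\top M\U\succeq(p/2)I$, which is (a) for this mask. By~\eqref{eq:p}, the failure probability is at most $2me^{-\ell}\le\delta/(4TK)$.

{\bf (b)} Fix $e$ and let the $v_j$ be the $n=(\tau_e-1)K$ masked actions offered before the epoch. One coordinate is revealed with probability $p$, and two distinct coordinates with probability $p^2$. Hence
\[
\E W/n=p^2\Sigma+p(1-p)\diag(\Sigma),\qquad \dot\Sigma_e-\Sigma=\Phi(W-\E W)/n .
\]
From $\Sigma\preceq\bar\lambda\U\U^\top$ we get $\Sigma_{jj}\le\bar\lambda\nu\le\bar\lambda p$, and so $\|\E W\|\le w:=2np^2\bar\lambda$. Apply~\eqref{eq:rankone} with $a=B_X^2$ and $\ell=L$. This is allowed because $np^2\ge C_b\kappa^2mL\ge C_bB_X^2L/\bar\lambda$. Since $\|\Phi(N)\|\le2\|N\|/p^2$ for every $N$,
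\[
\rho:=\|\dot\Sigma_e-\Sigma\|\le\frac{2\sqrt{3awL}}{np^2}
=\frac{2\sqrt6\,B_X}{p}\sqrt{\frac{\bar\lambda L}{n}}
=\frac{2\sqrt6}{C_{\rm sub}}\,\lambda_m\epsilon_e\le\frac{\lambda_m\epsilon_e}2,
\]
except with probability $2de^{-L}=\delta/(8T)$.

By Weyl's inequality~\cite{hj}, the $j$-th largest eigenvalues of $\dot\Sigma_e$ and $\Sigma$ differ by at most $\rho$ for every $j$. As $\Sigma\succeq0$ has rank $m$, the eigenvalues of $\dot\Sigma_e$ after the $m$ largest lie in $[-\rho,\rho]$. Thus $\|(I-\hP_e)\dot\Sigma_e\|\le\rho$, and therefore $\|(I-\hP_e)\Sigma\|\le2\rho\le\lambda_m\epsilon_e$. Every $u\in\cU$ equals $\Sigma v$ for some $v$ with $\|v\|\le\|u\|/\lambda_m$, which gives (b) for this epoch.

There are $TK$ masks and at most $T$ epochs, so the total failure probability is at most $\delta/4+\delta/8$.
\end{proof}

\section{Feature Error: Proof of Lemma~\ref{lem:proj}}\label{app:proj}

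\begin{proof}
Drop the indices $e,t,i$, and let $\hat\cU$ be the range of $\hU$. For $u\in\cU$, Lemma~\ref{lem:rep} and~\eqref{eq:small} give
\[
\|M\hP u\|\ge\|Mu\|-\|u-\hP u\|\ge\Big(\sqrt{\frac p2}-\frac{\sqrt p}{32}\Big)\|u\|\ge\frac{\sqrt p}2\|u\|.
\]
So $\hP:\cU\to\hat\cU$ is injective. It is then onto, as both spaces have dimension $m$. Since $\|u\|\ge\|\hP u\|$, we conclude that
\begin{equation}\label{eq:stable}
\|My\|\ge\frac{\sqrt p}2\|y\|\qquad\text{for all }y\in\hat\cU.
\end{equation}
In particular $\hU^\top M\hU=(M\hU)^\top(M\hU)$ is invertible. Define
\[
\Pi=\hU(\hU^\top M\hU)^{-1}\hU^\top M .
\]
Then~\eqref{eq:impute} reads $\hat X=\Pi X+M(I-\Pi)X$. Because $\hU^\top M(I-\Pi)=0$, we have $\hU z=\hP\Pi X=\Pi X$.

The matrix $M\Pi$ is the orthogonal projector onto the range of $M\hU$. Taking $y=\Pi x$ in~\eqref{eq:stable} therefore gives $\|\Pi\|\le2/\sqrt p$. Finally $\Pi\hP=\hP$, so
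\[
\|X-\hU z\|=\|(I-\Pi)(X-\hP X)\|\le(1+2/\sqrt p)\,\epsilon B_X
\]
by Lemma~\ref{lem:rep}(b). This is~\eqref{eq:feature}.

By~\eqref{eq:small} the right side is at most $B_X$, so $\|z\|=\|\hU z\|\le2B_X$. Moreover $\ip{X}{\theta^\star}-\ip{z}{\vartheta^\star}=\ip{X-\hU z}{\theta^\star}$, which is at most $b_e$ in absolute value because $q\le\sqrt p$.
\end{proof}

\section{Prediction Error: Proof of Lemma~\ref{lem:pred}}\label{app:pred}

We use the self-normalized bound~\cite[Theorem~1]{aps}. Let $(\eta_s)$ be as in Section~\ref{sec:setup}, let $z_s\in\R^m$ be $\mathcal F_{s-1}$-measurable, and put $V_t=\lambda I+\sum_{s<t}z_sz_s^\top$. For any $\delta'\in(0,1)$, with probability at least $1-\delta'$,
\begin{equation}\label{eq:selfnorm}
\Big\|\sum_{s<t}\eta_sz_s\Big\|_{V_t^{-1}}\le R\sqrt{\log\det(V_t/\lambda)+2\log(1/\delta')}\qquad\text{for all }t.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:pred}]
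The epochs are deterministic intervals, and each $z_s$ is chosen before $r_s$ is seen. So~\eqref{eq:selfnorm} applies to the rounds of each epoch, with $\delta'=\delta/(2(E+1))$ and no conditioning on $\Erep$. Let $\Enoise$ be the event that it holds in all $E+1$ epochs. This event has probability at least $1-\delta/2$.

Work on $\Erep\cap\Enoise$ and fix $e,t,i$. Write $V=V_{e,t}$ and $v=V^{-1}z_{t,i}$, and let all sums run over $\tau_e\le s<t$. By Lemma~\ref{lem:proj}, $r_s=\ip{z_s}{\vartheta_e^\star}+\eta_s+\xi_s$ with $|\xi_s|\le b_e$. Hence
\[
\ip{z_{t,i}}{\hat\vartheta_{e,t}-\vartheta_e^\star}
=-\lambda\ip{v}{\vartheta_e^\star}+\Big\langle v,\sum_s\eta_sz_s\Big\rangle+\sum_s\xi_s\ip{v}{z_s}.
\]
We have $\|\vartheta_e^\star\|\le S$ and $\|v\|_V^2=\lambda\|v\|^2+\sum_s\ip{v}{z_s}^2$. By Cauchy--Schwarz, the three terms are bounded in absolute value by
\[
\sqrt\lambda\,S\,\|v\|_V,\qquad
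\Big\|\sum_s\eta_sz_s\Big\|_{V^{-1}}\|v\|_V,\qquad
b_e\sqrt{t-\tau_e}\,\|v\|_V .
\]
By~\eqref{eq:selfnorm}, these add up to at most $\beta_{e,t}\|v\|_V=\beta_{e,t}\|z_{t,i}\|_{V^{-1}}$. Replacing $\ip{z_{t,i}}{\vartheta_e^\star}$ by $\ip{X_{t,i}}{\theta^\star}$ costs at most $b_e$, again by Lemma~\ref{lem:proj}.
\end{proof}

\section{Main Regret Analysis: Proof of Theorem~\ref{thm:main}}\label{app:regret}

\begin{proof}
Work on $\Erep\cap\Enoise$, which has probability at least $1-\delta$, and fix an epoch $e$.

{\bf The radius is bounded.}
Lemma~\ref{lem:proj} gives $\|z_t\|^2\le\lambda$. So every design matrix $V$ of the epoch, including the one after its last round, has $\operatorname{tr}(V/\lambda)\le m+T$. By the AM--GM inequality, $\log\det(V/\lambda)\le G$. Next, $2+2/q\le4/q$ and $\tau_e\le2(\tau_e-1)$ give $b_e\sqrt{\tau_e}\le A$. Since $|\Ep_e|\le\tau_e$, it follows that $\beta_{e,t}\le\bar\beta$ for all $t\in\Ep_e$.

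{\bf One round.}
Let $g_t=\|z_t\|_{V_{e,t}^{-1}}$. By Lemma~\ref{lem:pred}, the mean reward of any arm exceeds its score by at most $b_e$, and $i_t$ has the largest score. Using the lemma once more for $i_t$,
\[
\max_i\ip{X_{t,i}}{\theta^\star}
\le\ip{z_t}{\hat\vartheta_{e,t}}+\beta_{e,t}g_t+b_e
\le\ip{X_{t,i_t}}{\theta^\star}+2\bar\beta g_t+2b_e .
\]

{\bf One epoch.}
Round $t$ multiplies the determinant of the design matrix by $1+g_t^2$. Also $g_t\le1$, so $g_t^2\le2\log(1+g_t^2)$. Telescoping gives $\sum_{t\in\Ep_e}g_t^2\le2G$. By Cauchy--Schwarz, the regret of the epoch is at most
\[
2\bar\beta\sqrt{2G\tau_e}+2b_e\tau_e\le2\big(\bar\beta\sqrt{2G}+A\big)\sqrt{\tau_e}.
\]

{\bf All rounds.}
Since $\tau_E\le T$, we have $\sum_{e\le E}\sqrt{\tau_e}\le\sqrt T/(1-2^{-1/2})\le4\sqrt T$. Each burn-in round costs at most $2SB_X$. This proves~\eqref{eq:explicit}. To obtain~\eqref{eq:rate}, substitute $t_b$ and $A$, and use $G=\widetilde O(m)$ and $E\le\log_2T$.
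\end{proof}

\end{document}
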